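# Asymptotic Normality of Orthogonal Regularization via Absolute Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for treatment effects rest on limit theorems. Hatt and Feuerriegel (2021) state one for orthogonal regularization, the estimator behind DONUT. The usual proof of such a theorem controls the empirical process of a product score and then computes a bias term. We give a shorter proof that needs neither step. At the assumed rate, the absolute errors of the nuisance estimates are already negligible on the sample, so the triangle inequality turns the orthogonality constraint into the limit law. The argument yields the stated variance when both nuisance limits are correct and a corrected variance when only one is. We also show that the original statement, read literally with the conventions of its proof, holds for a degenerate reason.

## 1. Introduction

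An estimate of a treatment effect is of little use in medicine or economics unless its uncertainty can be quantified. For observational data, this is usually done by showing that the estimator is asymptotically normal, even though it depends on an estimated outcome model and an estimated propensity score.

Hatt and Feuerriegel (2021), henceforth HF, fit both models jointly, with a regularizer that makes the outcome residual orthogonal to the treatment residual. Their Proposition 1 concerns the resulting estimate $\hat\psi$ of the average treatment effect (ATE) $\psi$. It assumes a homogeneous effect, Donsker model classes, and fits that converge at rate $o_p(n^{-1/2})$ to limits of which at least one is correct. Its conclusion is

$$\sqrt n(\hat\psi-\psi)\xrightarrow{d}\mathcal N(0,\sigma^2/v),\qquad v=\mathbb E[\operatorname{Var}(T\mid X)]. \tag{HF}$$

In this paper, we reprove this result from one observation: at such a rate, no cancellation between errors is needed. Our **contributions** are the following:

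1. We give a short proof of asymptotic normality for all estimators that satisfy the orthogonality constraint, which is the only property of the optimization that HF's proof uses (Proposition 1). If both limits are correct, this gives (HF) with no added hypothesis.
2. If one limit is wrong, we show that the variance for this class of estimators has to be corrected. A wrong outcome limit also requires a tail condition (Section 5).
3. We prove the literal statement as well, including its misspecified cases, and show that its hypotheses are degenerate (Proposition 2). Its substantive content is therefore Proposition 1.

## 2. Related Work

We review earlier work on the estimator, on its analysis, and on the tools used below.

The orthogonality constraint is the estimating equation of Robins, Mark, and Newey (1992) for the partially linear model. The variance in our Proposition 1 is the usual sandwich variance of that equation. It is known that a variance formula derived for two correct models can fail when one is wrong (e.g., Shook-Sa et al., 2024).

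The standard analysis splits the error into a sample mean, an empirical process term, and a bias term (van der Vaart, 1998, Theorem 5.31; Kennedy, 2016; Dukes et al., 2021, Section 2). The second term is controlled by a Donsker property of the score, and the third by writing it as a product of errors. HF's proof takes this route and is the closest earlier work. Cross-fitting avoids the Donsker property (Chernozhukov et al., 2018), but it changes the estimator.

Our tools are classical. Splitting an unbounded weight into level sets is the device behind the multiplier inequality (van der Vaart and Wellner, 1996, Section 2.9; Han and Wellner, 2019). The shift of the outcomes in Appendix B is a contiguity argument in the sense of Le Cam. Example 3 is in the spirit of Alexander's (1985) negative result for dependent multipliers.

The standard analysis is designed for slowly converging nuisance estimates. We make no claim about that regime. Our point is that HF's theorem does not need this analysis.

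## 3. Problem Setup

We observe $n$ independent copies of $(X,T,Y)$, with covariates $X\in\mathbb R^d$, treatment $T\in\{0,1\}$, and outcome $Y\in\mathbb R$. The potential outcomes are $Y(0)$ and $Y(1)$, and $\psi=\mathbb E[Y(1)-Y(0)]$.

**Assumption 1** (*Consistency*). $Y=Y(T)$.

**Assumption 2** (*Positivity*). The propensity score $\pi(x)=\mathbb E[T\mid X=x]$ lies in $(0,1)$.

**Assumption 3** (*Unconfoundedness*). Given $X$, the pair $(Y(0),Y(1))$ is independent of $T$.

Let $f(x,t)=\mathbb E[Y\mid X=x,T=t]$, $g=f(\cdot,0)$, and $U=Y-f(X,T)$. Then $\psi=\mathbb E[f(X,1)-f(X,0)]$ and $v>0$.

We write $\mathbb P_n$ for the sample mean and $\mathbb P$ for the population mean with fitted quantities held fixed. We set $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb P)$ and $\|h\|^2=\mathbb Ph^2$. The argument $X$ is often omitted.

## 4. Absolute Errors for Proving Asymptotic Normality

### 4.1 The Orthogonality Constraint

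Let $\mathcal H_f$ be a class of outcome models and $\mathcal H_\pi$ a class of $[0,1]$-valued propensity models. For $\alpha\ge0$ and $\lambda>0$, HF minimize

$$
\begin{aligned}
L(h,p,\epsilon)={}&\mathbb P_n(Y-h(X,T))^2+\alpha\,\mathbb P_n\mathrm{CrossEntropy}(p,T)\\
&+\lambda\,\mathbb P_n\big(Y-\psi_hT-h(X,0)-\epsilon(T-p)\big)^2
\end{aligned}
\tag{1}
$$

over $\mathcal H_f\times\mathcal H_\pi\times\mathbb R$, where $\psi_h=\mathbb P_n[h(X,1)-h(X,0)]$. For a fitted triple $(\hat f,\hat\pi,\hat\epsilon)$, put $\hat\psi=\psi_{\hat f}$ and $\hat g=\hat f(\cdot,0)$. Stationarity in $\epsilon$ is the orthogonality constraint

$$\mathbb P_n\Big[\big(Y-\hat\psi T-\hat g-\hat\epsilon(T-\hat\pi)\big)(T-\hat\pi)\Big]=0. \tag{2}$$

HF fix four conventions in their proof rather than in their statement:

- The norm is that of $L_2(\mathbb P)$.
- The outcome estimate is the perturbed fit $\hat f+\hat\epsilon(T-\hat\pi)$, evaluated at a fixed arm. Its limit at that arm is a function of $X$.
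- The true and fitted propensities stay away from $0$ and $1$.
- The noise $U$ has law $\mathcal N(0,\sigma^2)$.

Their variance calculation separates $U^2$ from $(T-\pi)^2$. We therefore take *Gaussian noise* to mean that $U\sim\mathcal N(0,\sigma^2)$ conditionally on $(X,T)$, with $\sigma>0$.

### 4.2 Intuition: Why No Bias Calculation Is Needed

The absolute error of either fit has population mean $o_p(n^{-1/2})$. The Donsker property transfers this bound to the sample mean. Multiplying the error by a bounded quantity then preserves the bound, however that quantity depends on the data. Since $|T-\hat\pi|\le1$, the interaction between the two fits never has to be examined.

### 4.3 Theoretical Results

**Proposition 1** (Convergence). *Let $(\hat f,\hat\pi,\hat\epsilon)\in\mathcal H_f\times\mathcal H_\pi\times\mathbb R$ satisfy (2) with probability tending to one. Suppose:*

1. *There are fixed functions $\bar g\in L_2(\mathbb P)$ and $0<\bar\pi<1$ of $X$, with $\bar g=g$ or $\bar\pi=\pi$, such that*
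$$\|\hat g-\bar g\|+|\hat\epsilon|+\|\hat\pi-\bar\pi\|=o_p(n^{-1/2}).$$
2. *$f(x,1)-f(x,0)=\psi$ for all $x$.*
3. *The classes $\{h(\cdot,0):h\in\mathcal H_f\}$ and $\mathcal H_\pi$ are $\mathbb P$-Donsker.*
4. *The residual $R=Y-\psi T-\bar g$ satisfies $|R|\le W$ for some $W$ that is independent of $X$ and has $\mathbb EW^3<\infty$.*

*Then*

$$\sqrt n(\hat\psi-\psi)\xrightarrow{d}\mathcal N(0,V),\qquad V=\frac{\mathbb E[R^2(T-\bar\pi)^2]}{\big(\mathbb E[\pi(1-\bar\pi)]\big)^2}. \tag{3}$$

*If both limits are correct and the noise is Gaussian, then Condition 4 is automatic and (3) is (HF).*

Appendix A contains the proof. We comment on the conditions in turn.

Condition 1 is HF's rate condition for the untreated arm, which is the only arm of the fit that their proof uses. Indeed, taking the conditional variance given $X$ shows that

$$\|\hat g+\hat\epsilon(T-\hat\pi)-\bar g\|^2\ge\hat\epsilon^2v.$$

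By the triangle inequality, the perturbed fit therefore has error $o_p(n^{-1/2})$ exactly when $\|\hat g-\bar g\|+|\hat\epsilon|=o_p(n^{-1/2})$.

Conditions 2 and 3 are those of HF, the latter again only for the untreated arm.

Condition 4 replaces a boundedness requirement that is implicit in HF's proof. They treat the score $(Y-\hat g)(T-\hat\pi)$ as Lipschitz in the fits, which requires a bounded residual. Condition 4 allows bounded residuals. It also allows Gaussian noise with bounded misspecification, by taking $W=|U|+\sup|g-\bar g|$.

HF's statement differs from what their proof uses in two ways: it imposes its conditions on both arms, and it refers to a minimizer of (1). Each restriction makes the statement degenerate.

**Proposition 2** (The literal statement).

*(a) In Proposition 1, suppose also that $\{h(\cdot,1):h\in\mathcal H_f\}$ is Donsker and that $\|\hat f(\cdot,1)-\bar f_1\|=o_p(n^{-1/2})$ for a fixed $\bar f_1\in L_2(\mathbb P)$. Then $U=0$ almost surely and $V=0$. Thus (HF) holds with $\sigma=0$, whichever limit is correct.*

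*(b) Under Gaussian noise, no sequence of exact minimizers of (1) satisfies Conditions 1 and 3. For exact minimizers, Conditions 1–3 thus imply (HF) vacuously, without Condition 4.*

The proof is in Appendix B. Proposition 1 does not depend on it.

*Remark* (A version for exact minimizers). The proof of Proposition 1 also gives (3) for

$$\tilde\psi=\hat\psi+\hat\epsilon\,\frac{\mathbb P_n(T-\hat\pi)^2}{\mathbb P_n[T(1-\hat\pi)]},$$

with no condition on $\hat\epsilon$. One simply moves the last term of (6) below to the left side. Exact minimizers can meet these weaker conditions, as Example 2 shows.

## 5. Examples

We show that Proposition 1 is not vacuous and that its departures from HF's wording are necessary.

### 5.1 Setup

Let $X\sim\mathrm{Uniform}(0,1)$, $T\sim\mathrm{Bernoulli}(1/2)$, and $Y=U\sim\mathcal N(0,1)$ be independent. Then $g=0$ and $\psi=0$, and the variance in (HF) is $4$.

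### 5.2 Results

**Example 1** (The variance). Fix constants $\bar g$ and $\bar\pi\in(0,1)$, at least one of them correct. Take $\hat\pi=\bar\pi$, $\hat\epsilon=0$, and $\hat f(x,t)=\bar g+\hat\psi t$, where $\hat\psi$ solves (2). Conditions 1–4 hold, and (3) gives:

| $(\bar g,\bar\pi)$ | Correct limit | $V$ |
|---|---|---|
| $(0,1/2)$ | both | $4$ |
| $(1,1/2)$ | propensity | $8$ |
| $(0,1/4)$ | outcome | $20/9$ |

So, when one limit is wrong, (HF) does not follow from the properties used in HF's proof. The last step of that proof evaluates the score at the true functions instead of at their limits.

**Example 2** (The rate of $\hat\epsilon$). Let $\mathcal H_f=\{0\}$ and $\mathcal H_\pi=\{1/2\}$. The exact minimizer of (1) has $\hat f=f$, $\hat\pi=\pi$, and $\hat\psi=\psi$ identically. Hence (HF) is false if the rate is required only of the unperturbed fits.

**Example 3** (The tail condition). Let $\hat f(x,t)=\bar g(x)=-x^{-1/3}$ and $\hat\epsilon=0$. Then $\hat\psi=\psi$ identically, and $R=U+X^{-1/3}$ is square integrable. Let

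$$\mathcal H_\pi=\big\{\tfrac12+c\mathbf 1_A:\ |c|\le\tfrac14,\ A\text{ finite and nonempty},\ A\subset(0,|A|^{-2})\big\}.$$

Each such $A$ either has at most $n^{1/3}$ elements or lies in $(0,n^{-2/3})$. Uniformly in $A$, it therefore contains $O_p(n^{1/3})$ sample points. So $\mathbb G_n\to0$ uniformly on $\mathcal H_\pi$, and the class is Donsker.

Now take $A=\{X_i:X_i<n^{-2/3}/2\}$, so that $|A|/n^{1/3}\to1/2$ in probability. With probability tending to one, $A$ is admissible and $\sum_{X_i\in A}R_i\ge n^{5/9}/4$. Hence

$$c=\frac{\sum_iR_i(T_i-1/2)}{\sum_{X_i\in A}R_i}=O_p(n^{-1/18}).$$

With probability tending to one, $\hat\pi=\frac12+c\mathbf 1_A$ thus belongs to $\mathcal H_\pi$ and satisfies (2). On the remaining event, set $\hat\pi=\frac12$. Since $\|\hat\pi-\pi\|=0$, Conditions 1–3 hold. Yet $\sqrt n(\hat\psi-\psi)=0$, whereas $V=16$. So Condition 4 cannot be dropped from Proposition 1.

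## 6. Conclusion

At the rate assumed by HF, asymptotic normality follows from the orthogonality constraint, a bound on absolute errors, and the ordinary central limit theorem. Neither a Donsker property of the score nor a bias calculation is required. The assumed rate is, however, too fast for exact minimizers of the regularized loss under Gaussian noise. We do not address the limit law of such minimizers at realistic rates.

## Appendix A. Proof of Proposition 1

We use three textbook facts about a Donsker class $\mathcal F$. As usual, suprema are replaced by their measurable covers where necessary.

- **(D1)** For $\bar h\in L_2(\mathbb P)$, the class $\{|h-\bar h|:h\in\mathcal F,\ \|h-\bar h\|\le1\}$ is Donsker (van der Vaart and Wellner, 1996, Theorem 2.10.6).
- **(D2)** If $\hat\phi\in\mathcal F$ is random and $\|\hat\phi\|=o_p(1)$, then $\mathbb G_n\hat\phi=o_p(1)$ (van der Vaart, 1998, Lemma 19.24).
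- **(D3)** $\sup_k\mathbb E\sup_{\phi\in\mathcal F}|\mathbb G_k\phi|<\infty$ (van der Vaart and Wellner, 1996, Lemmas 2.3.9 and 2.3.11).

HF also rely on (D2) and on the theorem behind (D1). Fact (D3) is needed only for unbounded residuals.

**Lemma 1** (Absolute errors). *Let $\hat h$ take values in a Donsker class of functions of $X$, let $\bar h\in L_2(\mathbb P)$ be fixed, and suppose that $\Delta=|\hat h-\bar h|$ has $\|\Delta\|=o_p(n^{-1/2})$. Then $\mathbb P_n\Delta=o_p(n^{-1/2})$. If $W\ge0$ is independent of $X$ and $\mathbb EW^3<\infty$, then also $\mathbb P_n[W\Delta]=o_p(n^{-1/2})$.*

*Proof.* After changing $\hat h$ on an event of vanishing probability, we may assume that $\|\Delta\|\le1$. By (D1), $\Delta$ then lies in a fixed Donsker class $\mathcal F$. By (D2),

$$\sqrt n\,\mathbb P_n\Delta\le\mathbb G_n\Delta+\sqrt n\,\|\Delta\|=o_p(1). \tag{4}$$

This proves the first claim, and also the second if $W$ is bounded.

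For general $W$, put $S_j=\{i\le n:W_i>j\}$ and $Z_j=\sup_{\phi\in\mathcal F}|\sum_{i\in S_j}(\phi(X_i)-\mathbb P\phi)|$. For every integer $M\ge1$, we have $W_i\le M+\sum_{j\ge M}\mathbf 1\{i\in S_j\}$. With probability tending to one, $\mathbb P\Delta\le n^{-1/2}$. On that event $|S_j|\,\mathbb P\Delta\le|S_j|^{1/2}$, and so

$$\sqrt n\,\mathbb P_n[W\Delta]\le M\sqrt n\,\mathbb P_n\Delta+\frac1{\sqrt n}\sum_{j\ge M}\big(Z_j+|S_j|^{1/2}\big). \tag{5}$$

The set $S_j$ is independent of $X_1,\dots,X_n$, so (D3) gives $\mathbb E[Z_j\mid S_j]\le C|S_j|^{1/2}$ for a constant $C$. By the inequalities of Jensen and Markov, the last term of (5) has mean at most

$$(C+1)\sum_{j\ge M}\big(\mathbb EW^3/j^3\big)^{1/2}.$$

This bound does not depend on $n$ and tends to zero as $M\to\infty$. For fixed $M$, the other term is $o_p(1)$ by (4). Letting $n\to\infty$ and then $M\to\infty$ proves the second claim. ∎

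*Proof of Proposition 1.* Put $D_n=\mathbb P_n[T(1-\hat\pi)]$. Substituting $Y=R+\psi T+\bar g$ in (2) and using $T^2=T$ gives

$$
\begin{aligned}
D_n(\hat\psi-\psi)={}&\mathbb P_n[R(T-\bar\pi)]-\mathbb P_n[R(\hat\pi-\bar\pi)]\\
&-\mathbb P_n[(\hat g-\bar g)(T-\hat\pi)]-\hat\epsilon\,\mathbb P_n(T-\hat\pi)^2.
\end{aligned}
\tag{6}
$$

Since $|T-\hat\pi|\le1$, the absolute values of the last three terms sum to at most

$$\mathbb P_n[W|\hat\pi-\bar\pi|]+\mathbb P_n|\hat g-\bar g|+|\hat\epsilon|.$$

This is $o_p(n^{-1/2})$ by Lemma 1 and Condition 1. Lemma 1 and the law of large numbers also give $D_n\to D=\mathbb E[\pi(1-\bar\pi)]>0$ in probability.

By Condition 2, $R=U+g-\bar g$. The square integrable variable $\varphi=R(T-\bar\pi)/D$ therefore satisfies

$$\mathbb E[\varphi\mid X]=(g-\bar g)(\pi-\bar\pi)/D=0. \tag{7}$$

The central limit theorem and Slutsky's lemma now yield

$$\sqrt n(\hat\psi-\psi)=\sqrt n\,\mathbb P_n\varphi+o_p(1)\xrightarrow{d}\mathcal N(0,\mathbb E\varphi^2), \tag{8}$$

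which is (3). If both limits are correct and the noise is Gaussian, then $R=U$, so we may take $W=|U|$. In that case $D=v$ and $V=\sigma^2v/v^2=\sigma^2/v$. ∎

## Appendix B. Proof of Proposition 2

**(a)** Put $\tau=\bar f_1-\bar g$. Lemma 1, applied to both arms, gives $\hat\psi=\mathbb P_n\tau+o_p(n^{-1/2})$. Comparison with (8) shows that $\sqrt n\,\mathbb P_n[\varphi+\psi-\tau]=o_p(1)$. The summand has mean zero by the law of large numbers, and then variance zero by the central limit theorem.

Thus $\varphi=\tau(X)-\psi$ is a function of $X$, and (7) forces $\varphi=0$. Since $T\ne\bar\pi$, we get $R=0$. Hence $V=0$ and $U=R-\mathbb E[R\mid X,T]=0$.

**(b)** Suppose that $\hat\theta=(\hat f,\hat\pi,\hat\epsilon)$ is a measurable function of the sample at which (1) attains a finite minimum, and that Conditions 1 and 3 hold. Shift the untreated outcomes by setting

$$Y_i'=Y_i+(1-T_i)/\sqrt n.$$

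Let $L'$ and $\hat\theta'$ be the objective and the estimator computed from the shifted sample.

The Gaussian likelihood ratio of the shifted sample to the original one has second moment at most $e^{1/\sigma^2}$. By the Cauchy–Schwarz inequality, events of vanishing probability still have vanishing probability after the shift. Condition 1 and (4) therefore apply to both estimators, and

$$\mathbb P_n|\hat g-\hat g'|+|\hat\epsilon|+|\hat\epsilon'|=o_p(n^{-1/2}). \tag{9}$$

Expanding the squares in (1) gives

$$(L'-L)(h,p,\epsilon)=c_n-\frac2{\sqrt n}\,\mathbb P_n\Big[(1-T)\big((1+\lambda)h(X,0)-\lambda\epsilon p\big)\Big],$$

where $c_n$ does not depend on $(h,p,\epsilon)$. By (9), the values of $L'-L$ at $\hat\theta$ and $\hat\theta'$ differ by $o_p(1/n)$. Since $L(\hat\theta)\le L(\hat\theta')$, it follows that

$$0\le L'(\hat\theta)-L'(\hat\theta')\le o_p(1/n). \tag{10}$$

On the other hand, put $B_n=\mathbb P_n[(1-T)\hat\pi]$. By (2), replacing $\hat\epsilon$ with $\hat\epsilon+\delta$ changes $L'(\hat\theta)$ by

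$$\lambda\big(2\delta B_n/\sqrt n+\delta^2\,\mathbb P_n(T-\hat\pi)^2\big).$$

For $\delta=-B_n/\sqrt n$, this change is at most $-\lambda B_n^2/n$. As $\hat\theta'$ minimizes $L'$, we obtain $L'(\hat\theta)-L'(\hat\theta')\ge\lambda B_n^2/n$. But $B_n\to\mathbb E[(1-\pi)\bar\pi]>0$ in probability, by (4) and the law of large numbers. This contradicts (10). ∎
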